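# Every Smooth Positive Density Has a Nonlinear ICA Solution with 3n − 2 Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity of the mixing process can identify linear independent component analysis (ICA) even when the sources are Gaussian. The same principle, applied to the Jacobian, is a prominent approach to unsupervised nonlinear ICA. It relies on the expectation that spurious solutions are dense, like the classical Darmois solution with its $n(n+1)/2$ connections. We show that this expectation is false. Every smooth positive density on $\mathbb R^n$ is generated from independent Gaussian sources by a diffeomorphism with at most $3n-2$ nonzero Jacobian entries. The diffeomorphism is real analytic if the density is, and the bound is optimal for $n\ge4$. Hence no mixing function with more connections is the sparsest explanation of its own data, however generic it is. If an arbitrarily small total variation error is allowed, three sources per observed variable suffice. Finally, we determine all Jacobian supports that can represent every distribution, both exactly and approximately.

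## 1 Introduction

ICA seeks independent sources behind observed mixtures [3]. Independence alone does not determine the sources in two basic situations. Linear mixtures of Gaussian sources can be rotated without changing the data. Nonlinear mixtures admit spurious solutions whatever the source distributions are, such as the triangular construction of Darmois [4, 8, 14].

Sparsity has been proposed as a remedy for both problems: among the models that fit the data, choose one with the fewest connections from sources to observed variables. In the linear Gaussian case, Abrahamsen and Rigollet [1] recover random sparse mixing matrices. Ng et al. [12] prove identifiability under structural variability, triangularity and a faithfulness condition that holds almost surely. In the nonlinear case, Zheng et al. [17] prove identifiability under structural sparsity and an additional condition that is presented as generic. Variants of this argument appear in later work on disentanglement and domain transfer [11, 15, 18, 19].

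The additional condition in [17] involves the estimated model as well as the true one. It therefore leaves the basic question open: is a generic sparse nonlinear mixing function the sparsest explanation of its data? The Darmois solution is no obstacle when the true model has, say, ten connections per variable and $n$ is large.

We answer this question negatively, with as many sources as observed variables, for every mixing function with more than $3n-2$ connections. The reason is a sparse replacement for the Darmois construction, whose number of connections is optimal (Theorem 1). In this solution one observed variable depends on all sources, so one might hope to exclude it by limiting the number of parents of each variable. We show that models with three parents per variable are already dense in total variation (Theorem 2). We then characterize all connective structures with either property (Theorem 3).

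## 2 Problem Setting

We consider the model $x=f(s)$, where $f$ is a smooth ($C^\infty$) diffeomorphism of $\mathbb R^n$. The sources $s_1,\dots,s_n$ are independent and have smooth positive densities. Transforming each source separately does not change which derivatives of $f$ vanish, so we take $s\sim N(0,I_n)$ throughout.

A *solution* for a density $p$ is a smooth diffeomorphism $\hat f$ such that $\hat f(s)$ has density $p$. We write $\hat f\sim f$ if $f^{-1}\circ\hat f$ is a permutation composed with a componentwise map.

**Definition 1 (Connective Structure).** The *support* of $f$ is $\xi_f=\{(i,j):\partial f_i/\partial s_j\not\equiv0\}$, and $\|J_f\|_0=|\xi_f|$. If $(i,j)\in\xi_f$, we call $s_j$ a *parent* of $x_i$.

The nonlinear version of the problem studied in [12] is
$$
\min_{\hat f}\ \|J_{\hat f}\|_0\quad\text{subject to}\quad \hat f\text{ is a solution for }p. \tag{1}
$$

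**Notations.** We write $[n]=\{1,\dots,n\}$, $x_I=(x_i)_{i\in I}$ and $x'=(x_1,\dots,x_{n-1})$. Supports are viewed as $n\times n$ patterns, and a row, column or block is *full* if it contains no zero. Total variation distance is denoted by $\mathrm{TV}$. A *Schwartz density* is a smooth density that decays, together with all its derivatives, faster than every power.

## 3 Universality of Sparse Mixing Functions

Section 3.1 gives the exact construction, and Section 3.2 relates it to existing identifiability results. Section 3.3 gives the approximate construction, and Section 3.4 the characterization. The proofs are in the appendices.

**Example 1.** For $n=5$, the triangular, arrowhead and path supports are
$$
\begin{bmatrix}\times&0&0&0&0\\ \times&\times&0&0&0\\ \times&\times&\times&0&0\\ \times&\times&\times&\times&0\\ \times&\times&\times&\times&\times\end{bmatrix},\quad
\begin{bmatrix}\times&0&0&0&\times\\ 0&\times&0&0&\times\\ 0&0&\times&0&\times\\ 0&0&0&\times&\times\\ \times&\times&\times&\times&\times\end{bmatrix},\quad
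\begin{bmatrix}\times&0&0&0&\times\\ \times&\times&0&0&\times\\ 0&\times&\times&0&\times\\ 0&0&\times&\times&\times\\ 0&0&0&\times&\times\end{bmatrix}.
$$
For general $n$, the first has $n(n+1)/2$ entries and the other two have $3n-2$.

### 3.1 Exact Solutions with $3n-2$ Connections

**Theorem 1 (Sparse Solution).** Let $n\ge2$. Every smooth positive density $p$ on $\mathbb R^n$ has a solution of the arrowhead form
$$
x_i=\hat f_i(s_i,s_n)\quad(i<n),\qquad x_n=\hat f_n(s_1,\dots,s_n). \tag{2}
$$
If $p$ is real analytic, then $\hat f$ and its inverse can be chosen real analytic.

The idea is to write the density of $x'$ exactly as a mixture of product densities indexed by one real parameter. The source $s_n$ selects the component, and each $s_i$ generates $x_i$ within that component. Given $x'$, the parameter is still random. This remaining randomness generates $x_n$, so no additional source is needed.

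It is classical that a single unrestricted latent variable can explain any dependence [16], and Li and El Gamal [10] give exact countable mixtures of product distributions for continuous variables. Those constructions use a latent variable in addition to the private randomness, and they do not give smooth invertible maps. Theorem 1 produces a solution inside the model class of nonlinear ICA.

**Proposition 1 (Optimality).** For every $n\ge4$, there is a positive Schwartz density all of whose solutions satisfy $\|J_{\hat f}\|_0\ge3n-2$.

The proof of Theorem 1 uses the tails of $s_n$. The next result shows that the phenomenon persists on a compact domain, where all derivatives are bounded.

**Proposition 2 (Bounded Domain).** Let $n\ge2$, and let $p$ be a smooth positive density on $[-1,1]^n$. There is a diffeomorphism of the closed cube of the form (2), smooth up to the boundary, that maps the uniform distribution to $p$.

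### 3.2 Related Sparsity Assumptions

**Corollary 1 (Non-Identifiability).** Let $n\ge3$, and let $f$ be any mixing function with $\|J_f\|_0\ge3n-2$. The density of $f(s)$ has a solution $\hat f\not\sim f$ with $\|J_{\hat f}\|_0\le\|J_f\|_0$. If $\|J_f\|_0>3n-2$, then no minimizer of Problem (1) is equivalent to $f$.

Zheng et al. [17, Theorem 1] conclude that $\hat f\sim f$ from four assumptions:

1. The map $f$ is a diffeomorphism.
2. Each row of $J_f$, evaluated at finitely many points, spans the coordinate subspace of its support. Moreover, a constant matrix with the support of $J_{f^{-1}\circ\hat f}$ maps these rows into the coordinate subspace of the corresponding row of $\xi_{\hat f}$.
3. We have $\|J_{\hat f}\|_0\le\|J_f\|_0$.
4. (Structural sparsity.) Each source is the only common parent of some set of observed variables.

The second assumption is described there as holding almost always. Corollary 1 does not contradict their theorem, but it rules out this interpretation. For *every* structurally sparse $f$ with $n\ge3$ and at least $3n-2$ connections, the second assumption fails for some solution that satisfies the third.

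**Example 2.** Let $n\ge5$, and let $x_i$ have parents $s_i,s_{i+1},s_{i+2}$, with indices modulo $n$. The only common parent of $x_{i-2}$ and $x_i$ is $s_i$, so structural sparsity holds. Any two columns differ in at least two entries, so the structural variability of [12] holds as well. There are $3n$ connections. Hence Problem (1) recovers no mixing function with this support.

Theorem 1 also applies to Gaussian densities. In the identifiability theorem of [12], the restriction on the estimated model therefore cannot be relaxed to real analyticity.

### 3.3 Approximate Solutions with Three Parents per Variable

Let $\gamma:[n-1]\to[n]$ be such that the arrows $j\to\gamma(j)$ form a tree directed towards $n$. The *tree support* $\xi_\gamma$ consists of the full column $n$ and the entries $(j,j)$ and $(\gamma(j),j)$ for $j<n$. The choice $\gamma(j)=n$ gives the arrowhead. The choice $\gamma(j)=j+1$ gives the path support, in which each variable has at most three parents.

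**Theorem 2 (Approximation with Tree Supports).** Fix a tree support $\xi_\gamma$. For every density $p$ on $\mathbb R^n$ and every $\varepsilon>0$, there is a smooth diffeomorphism $\hat f$ with $\xi_{\hat f}\subseteq\xi_\gamma$ and $\mathrm{TV}(\hat f(s),p)<\varepsilon$. It can be chosen of the form
$$
\hat f_i(s)=h_i\Big(\sum_{j<n}a_{ij}s_j+m_i(s_n)\Big), \tag{3}
$$
where $h_i$ and $m_i$ are functions of one variable.

The proof borrows an idea from Kolmogorov's superposition theorem [9]: a sum of staircase functions of the coordinates can encode which small cube contains a point. Space-filling generators approximate distributions from one source in Wasserstein distance [2], but their outputs are singular. Theorem 2 gives invertible models that are close in total variation, so a sample of any prescribed size cannot reliably distinguish them from $p$.

### 3.4 Characterization of Universal Structures

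**Definition 2 (Universal Support).** Let $\mathcal P(\xi)$ be the set of densities that have a solution with support contained in $\xi$. We call $\xi$ *universal* if $\mathcal P(\xi)$ contains every positive Schwartz density. We call $\xi$ *approximately universal* if $\mathcal P(\xi)$ is dense in total variation among all densities.

The Schwartz condition ensures that marginals are smooth, which the Darmois construction also needs.

If $\mathcal P(\xi)$ is nonempty, then $\xi$ supports an invertible matrix. Separate row and column permutations then bring $\xi$ to block lower triangular form with a nonzero diagonal and irreducible diagonal blocks [5]. Here a block is *irreducible* if the graph with an arrow $j\to i$ for each of its entries $(i,j)$ is strongly connected. Fix such a form, and let $I_1,\dots,I_r$ index its diagonal blocks.

**Theorem 3 (Characterization).**

(a) The support $\xi$ is approximately universal if and only if, for every $a\in[r]$, some column in $I_a$ contains all rows in $I_a\cup\dots\cup I_r$.

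(b) The support $\xi$ is universal if and only if every block below the diagonal is full, and every diagonal block has a full row and a full column.

The Darmois construction is the case of (b) with $n$ blocks, and Theorem 1 is the case with one block. The proof shows that every universal support contains a combination of these two constructions.

**Remark 1.** An irreducible block of size $b$ with a full column has at least $3b-2$ entries, since each other column has at least two. By (a), an approximately universal support has at least $3n-2r+\binom r2\ge3n-3$ entries. For $n\ge4$, no support with at most two parents per variable is therefore approximately universal.

## 4 Consequences for Estimation

In the linear model, likelihood with a sparsity regularizer is consistent under the assumptions of [12]. For nonlinear models, consider any regularizer
$$
\rho(\hat f)=\sum_{i=1}^n\varphi(\text{number of parents of }x_i\text{ under }\hat f)
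$$
with $\varphi$ strictly increasing. This includes $\|J_{\hat f}\|_0$, as well as regularizers that penalize full rows arbitrarily heavily. Let $L_T(\hat f)$ be the negative log-likelihood of $T$ independent observations of $f(s)$.

**Corollary 2 (Regularized Likelihood).** Suppose that every observed variable has at least three parents under $f$. For all $T\ge1$ and $\lambda,\delta>0$, there is a diffeomorphism $\hat f\not\sim f$, chosen independently of the sample, such that
$$
L_T(\hat f)+\lambda\rho(\hat f)<L_T(f)+\lambda\rho(f)
$$
with probability at least $1-\delta$.

Since $\hat f$ is fixed before the sample is drawn, the same inequality holds with the same probability on $T$ held-out observations.

## 5 Conclusion

We have shown that $3n-2$ connections suffice to generate every smooth positive density, and that three parents per variable suffice to approximate every density. We have also determined all universal and approximately universal supports. Counting Jacobian entries therefore cannot identify a nonlinear model with $n\ge3$ sources and $3n-2$ or more connections, unless the estimated model is restricted further.

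These results concern noiseless models with as many sources as observed variables. They do not cover the undercomplete setting of [11, 18, 19], where the data manifold carries additional information. They also do not cover penalties on the magnitudes of derivatives, which can be very large in our solutions. Theorem 3 shows that every approximately universal support has a full column, so limiting the number of variables that each source influences remains a restriction with statistical content.

## References

[1] N. Abrahamsen and P. Rigollet. Sparse Gaussian ICA. arXiv:1804.00408, 2018.

[2] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

[3] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

[4] G. Darmois. Analyse des liaisons de probabilité. *Proceedings of the International Statistical Conferences 1947*, 1951.

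[5] A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. *Canadian Journal of Mathematics*, 10, 1958.

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[7] D. Hilbert. Mathematical problems. *Bulletin of the American Mathematical Society*, 8, 1902.

[8] A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114, 1957.

[10] C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. arXiv:1601.05875, 2016.

[11] S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

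[12] I. Ng, Y. Zheng, X. Dong, and K. Zhang. On the identifiability of sparse ICA without assuming non-Gaussianity. *NeurIPS*, 2023. arXiv:2408.10353.

[13] M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin, and N. Brunner. Limits on correlations in networks for quantum and no-signaling resources. *Physical Review Letters*, 123, 2019.

[14] M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

[15] S. Shrestha, S. Timilsina, H.-S. Nguyen, and X. Fu. Domain transfer becomes identifiable via a single alignment. arXiv:2605.17918, 2026.

[16] P. Suppes and M. Zanotti. When are probabilistic explanations possible? *Synthese*, 48, 1981.

[17] Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022. arXiv:2206.07751.

[18] Y. Zheng and K. Zhang. Generalizing nonlinear ICA beyond structural sparsity. *NeurIPS*, 2023. arXiv:2311.00866.

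[19] Y. Zheng, Z. Li, S. Fan, A. G. Wilson, and K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.

# Appendices

## A Preliminary Lemmas

**Lemma 1 (Leading Blocks).** Let $f$ be a diffeomorphism of $\mathbb R^n$ whose first $k$ components depend only on $s_{[k]}$. Then $f_{[k]}$ is a diffeomorphism of $\mathbb R^k$. For fixed $s_{[k]}$, the remaining components form a diffeomorphism of $\mathbb R^{n-k}$. In particular, conditioning on $x_{[k]}$ is the same as conditioning on $s_{[k]}$.

*Proof.* The inverse of a block lower triangular matrix is block lower triangular. Hence the first $k$ components of $f^{-1}$ depend only on $x_{[k]}$. The two groups of components of $f^{-1}$ are the required inverses. ∎

The next lemma uses Hilbert's argument of counting Taylor coefficients [7].

**Lemma 2.** For $n\ge2$, there is a positive Schwartz density $p$ on $\mathbb R^n$ such that:

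(i) every solution for $p$ has a full row;

(ii) no relation $x_i\perp x_j\mid x_K$ holds, where $i\ne j$ and $K\subseteq[n]\setminus\{i,j\}$.

*Proof.* Fix a support without a full row, and let $f$ respect it. The Taylor coefficients of the density of $f(s)$ at $0$, up to order $k$, are smooth functions of the point $f^{-1}(0)$ and of the Taylor coefficients of $f$ there up to order $k+1$. Each $f_i$ has at most $n-1$ arguments. These parameters therefore range over an open set of dimension at most $n+n\binom{k+n}{n-1}$.

For large $k$, this is less than the number $\binom{k+n}{n}$ of density coefficients. The attainable coefficient vectors thus form a Lebesgue null set. The same holds for the union over the finitely many supports without a full row.

Let $p_0$ be the centered Gaussian density with covariance $I+\mathbf 1\mathbf 1^\top$. It satisfies (ii), because the conditional covariance of $x_i$ and $x_j$ given $x_K$ is $1/(1+|K|)$. Let $\chi$ be a smooth compactly supported function equal to $1$ near $0$, and let $\chi_1$ be a smooth compactly supported density vanishing near $0$. For a polynomial $Q$ of degree at most $k$, put
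$$
p=p_0+\chi Q-\Big(\int\chi Q\Big)\chi_1 .
$$
For all sufficiently small $Q$, this is a positive Schwartz density. It still satisfies (ii), since each identity $p(x_i,x_j,x_K)p(x_K)=p(x_i,x_K)p(x_j,x_K)$ fails at some point for $p_0$, and the marginals depend continuously on $Q$. The Taylor coefficients of these densities at $0$ fill an open set, so some $Q$ also gives (i). ∎

## B Proof of Theorem 1

### B.1 Exact Mixtures along an Analytic Curve

Write $\mathbb R_+=(0,\infty)$ and $\mathbb R_-=(-\infty,0)$.

**Lemma 3.** For each sign, let $P_1^\pm\le P_2^\pm\le\cdots$ be positive continuous functions on $\mathbb R^d$, with pointwise limit $P^\pm\in(0,\infty]$. There are real analytic functions $v:\mathbb R\to(0,1]$, $w,\sigma:\mathbb R\to(0,\infty)$ and $\mu:\mathbb R\to\mathbb R^d$ such that
$$
q(y,t)=w(t)\prod_{i=1}^d u_i(y_i,t),\qquad u_i(y_i,t)=v(y_i)\,e^{-\sigma(t)(y_i-\mu_i(t))^2},
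$$
satisfies $\int_{\mathbb R_\pm}q(y,t)\,dt=P^\pm(y)$ for every $y\in\mathbb R^d$.

*Proof.* **Step 1: A product below both functions.** Let $\ell(r)>0$ be the minimum of $\min(1,P_1^+,P_1^-)$ on $\{\|y\|_\infty\le r\}$. Choose integers $N_k\ge k$ with $(1+1/k)^{2N_k}\ge1/\ell(k+2)$, and put
$$
E(a)=\frac1{\ell(2)}+\sum_{k\ge1}(a/k)^{2N_k}.
$$
This function is entire. For real $a$ we have $E(a)\ge1/\ell(|a|)$: use the constant term if $|a|\le2$, and the $k$-th term if $k+1\le|a|\le k+2$. Let $v=1/E$ and $V(y)=\prod_iv(y_i)$. Then $V(y)\le\ell(\|y\|_\infty)\le P_1^\pm(y)$.

**Step 2: A curve of Gaussian kernels.** Take $\omega_0,\dots,\omega_d\in\mathbb R$ linearly independent over $\mathbb Q$, and set
$$
c_i(t)=\frac{\sin\omega_it}{\cos^2\omega_it+e^{-t^2}},\qquad \sigma=e^{c_0},\qquad \mu=(c_1,\dots,c_d).
$$
The function $\sin\theta/\cos^2\theta$ maps $(-\pi/2,\pi/2)$ onto $\mathbb R$. By Kronecker's theorem, every point of $(0,\infty)\times\mathbb R^d$ is therefore a limit point of $(\sigma(t),\mu(t))$, both as $t\to+\infty$ and as $t\to-\infty$.

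Let $K_t(y)=e^{-\sigma(t)\|y-\mu(t)\|^2}$. These kernels are bounded by $1$ and depend continuously on $(\sigma,\mu)$ in the supremum norm.

**Step 3: One approximation.** Let $\psi^\pm\ge0$ be continuous with compact support, and let $\varepsilon>0$ and $k\ge1$. We claim that some finite nonnegative combination $b$ of normal densities on $\mathbb R$ satisfies
$$
\Big\|\int_{\mathbb R_\pm}b(t)K_t\,dt-\psi^\pm\Big\|_\infty\le\varepsilon,\qquad |b(t)|\le2^{-k}\ \text{ for all complex }|t|\le k. \tag{4}
$$

Convolving with a narrow Gaussian and taking Riemann sums approximates $\psi^\pm$ uniformly on $\mathbb R^d$ by a finite nonnegative combination of Gaussian kernels. By Step 2, we may take these kernels to be of the form $K_a$ with $\pm a>3k$.

For each such $a$, let $b_{a,\eta}(t)=(\pi\eta)^{-1/2}e^{-(t-a)^2/\eta}$, and let $\eta\to0$. The integral of $b_{a,\eta}(t)K_t$ over the half-line containing $a$ tends uniformly to $K_a$. The integral over the other half-line tends uniformly to $0$. On the complex disc $|t|\le k$ we have $\operatorname{Re}\,((t-a)^2)\ge3k^2$, so $b_{a,\eta}\to0$ uniformly there. The corresponding combination of the $b_{a,\eta}$ satisfies (4) for small $\eta$.

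**Step 4: Iteration.** We construct such combinations $b_1,b_2,\dots$, with $|b_k|\le2^{-k}$ on the disc of radius $k$, so that the remainders
$$
r_k^\pm=\frac{P_k^\pm}{V}-\sum_{l\le k}\int_{\mathbb R_\pm}b_l(t)K_t\,dt
$$
satisfy $\inf r_k^\pm>0$, and $r_k^\pm(y)\le1/k$ for $\|y\|\le k$.

Given $b_1,\dots,b_{k-1}$, let $R^\pm$ be the same expression with the sum restricted to $l<k$. It is continuous. Its infimum is positive, because $R^\pm\ge1$ if $k=1$ and $R^\pm\ge r_{k-1}^\pm$ otherwise. Choose $\varepsilon>0$ with $3\varepsilon\le\min(1/k,\inf R^+,\inf R^-)$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ for $\|y\|\le k$. Apply Step 3 to $\psi^\pm=\chi\cdot(R^\pm-2\varepsilon)$ to obtain $b_k$. Then $r_k^\pm\ge\varepsilon$ everywhere, and $r_k^\pm\le3\varepsilon$ for $\|y\|\le k$, as required.

The series $w=\sum_kb_k$ converges locally uniformly on $\mathbb C$, so $w$ is entire. Since $r_k^\pm\to0$ pointwise, monotone convergence gives $\int_{\mathbb R_\pm}w(t)K_t\,dt=P^\pm/V$ at every point. In particular, some $b_k$ is nonzero, so $w>0$ on $\mathbb R$. ∎

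### B.2 From Mixtures to Diffeomorphisms

We prove a conditional version, which is also needed for Theorem 3. Theorem 1 is the case $k=0$.

**Proposition 3.** Let $n\ge2$, and let $p(x\mid z)$ be smooth and positive on $\mathbb R^n\times\mathbb R^k$. Suppose that it is a density in $x$ for each $z$, and that $\Pr(x_n<0\mid z)$ is smooth in $z$. Then there is a smooth map $g(s,z)$ such that each $g(\cdot,z)$ is a solution of the form (2) for $p(\cdot\mid z)$. The statement also holds with "real analytic" in place of "smooth".

*Proof.* Apply Lemma 3 with $y=(x',z)$ and
$$
P_l^\pm(x',z)=\int_0^l p(x',\pm a\mid z)\,da .
$$
For fixed $z$, the resulting function $q(x',z,t)$ is a probability density in $(x',t)$. Under this density, $x_1,\dots,x_{n-1}$ are independent given $t$, with densities proportional to $u_i(\cdot,t)$.

**Generating $(x',t)$.** Since $v$ is bounded, the integrals of $v(a)e^{-\sigma(a-\mu)^2}$ over $\mathbb R_+$ and $\mathbb R_-$ are holomorphic in $(\sigma,\mu)$ for $\operatorname{Re}\sigma>0$. The integral from $0$ to $x_i$ is real analytic because its integrand is. Hence
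$$
Z_i(t)=\int_{\mathbb R}u_i(a,t)\,da,\qquad F_i(x_i,t)=\frac1{Z_i(t)}\int_{-\infty}^{x_i}u_i(a,t)\,da
$$
are real analytic.

The marginal density $m(t,z)$ of $t$ is obtained from $q$ by replacing $u_i$ with $Z_i$ for $i<n$. It is positive and real analytic. Its distribution function is
$$
F(t,z)=\Pr(x_n<0\mid z)+\int_0^tm(a,z)\,da,
$$
which is smooth.

Let $\Phi$ be the standard normal distribution function. The equations
$$
F(t,z)=\Phi(s_n),\qquad F_i(x_i,t)=\Phi(s_i)\quad(i<n)
$$
define a diffeomorphism $s\mapsto(x',t)$ that maps $N(0,I_n)$ to $q(\cdot,z,\cdot)$. For fixed $z$, the variable $t$ depends only on $s_n$, and $x_i$ depends only on $(s_i,s_n)$.

**Generating $x_n$.** Define $x_n=\theta(x',z,t)$ by
$$
\int_0^{x_n}p(x',a\mid z)\,da=\int_0^tq(x',z,a)\,da. \tag{5}
$$
For fixed $(x',z)$, both sides have positive derivative and map $\mathbb R$ onto the same interval $(-P^-(x',z),P^+(x',z))$. Thus $\theta$ is well defined and bijective in $t$, and it is smooth by the implicit function theorem.

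Differentiating (5) gives $p(x',\theta\mid z)\,\partial_t\theta=q(x',z,t)$. Hence $(x',t)\mapsto(x',\theta)$ is a diffeomorphism that maps $q(\cdot,z,\cdot)$ to $p(\cdot\mid z)$. Composing the two diffeomorphisms gives $g$. In the analytic case all defining equations are analytic, and the analytic implicit function theorem applies. ∎

## C Proof of Theorem 2

**Reduction to a histogram.** Histograms are dense in total variation, so we may assume
$$
p=\sum_\kappa w_\kappa\,\mathrm{Unif}(C_{\kappa_1}\times\dots\times C_{\kappa_n}),\qquad \kappa\in\{0,\dots,L-1\}^n .
$$
Here $C_0<\dots<C_{L-1}$ are disjoint bounded open intervals and all $w_\kappa>0$. Let $\theta_l:\mathbb R\to C_l$ be the increasing diffeomorphism that maps $N(0,1)$ to the uniform distribution. Put $\Theta_\kappa(y)=(\theta_{\kappa_i}(y_i))_{i\in[n]}$.

Order the indices $\kappa$ by the distinct integers $\nu(\kappa)=\sum_i\kappa_iL^{i-1}$. Cut $\mathbb R$ into consecutive open intervals $U_\kappa$, in this order, of Gaussian measure $w_\kappa$. Let $\zeta_\kappa:U_\kappa\to\mathbb R$ be the increasing diffeomorphism that maps the Gaussian distribution conditioned on $U_\kappa$ to $N(0,1)$.

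Given $s$, let $\kappa$ be the index with $s_n\in U_\kappa$, and put $\tilde s=(s_1,\dots,s_{n-1},\zeta_\kappa(s_n))$. Then $\tilde s\sim N(0,I_n)$ is independent of $\kappa$, and $\Theta_\kappa(\tilde s)$ has density $p$.

**Construction.** Fix $R\ge1$, $0<\eta\le1/(nR)$ and $M=2R+3$. Define $\lambda_n=1$ and $\lambda_j=\eta\lambda_{\gamma(j)}$ for $j<n$. Let $A$ be the $n\times(n-1)$ matrix whose only nonzero entries are $a_{jj}=\lambda_j$ and $a_{\gamma(j),j}=-\lambda_j$. It is a weighted incidence matrix of a tree, so it maps $\mathbb R^{n-1}$ bijectively onto the hyperplane $\sum_iu_i=0$.

Choose smooth functions $m_1,\dots,m_{n-1}$ and increasing diffeomorphisms $\tau,h_1,\dots,h_n$ of $\mathbb R$ such that, for all $\kappa$ and $l$,
$$
\begin{aligned}
m_i(t)&=M\kappa_iL^{i-1},\quad \tau(t)=M\nu(\kappa)+\zeta_\kappa(t) &&\text{for }t\in\zeta_\kappa^{-1}[-R,R],\\
h_i(MlL^{i-1}+\lambda_iy)&=\theta_l(y)&&\text{for }|y|\le R+1 .
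\end{aligned}
$$
Each function is prescribed on finitely many disjoint compact intervals. For $\tau$ and $h_i$, the prescribed pieces have positive derivative, and their images are disjoint and in increasing order. The required extensions therefore exist.

Put $m_n=\tau-\sum_{i<n}m_i$, and define $\hat f$ by (3). Its support is contained in $\xi_\gamma$.

**Invertibility.** Given $x$, let $u_i=h_i^{-1}(x_i)$. Summing the coordinates of the equation $u=As'+m(s_n)$ gives $s_n=\tau^{-1}(\sum_iu_i)$. Then $u-m(s_n)$ lies in the image of $A$ and determines $s'$. This gives a smooth inverse of $\hat f$.

**Error.** Let $N$ be the $n\times n$ matrix with ones at the positions $(\gamma(j),j)$ and zeros elsewhere. If $\|\tilde s\|_\infty\le R$, then $\|(I-\eta N)\tilde s\|_\infty\le R+1$, and substitution gives
$$
\hat f(s)=\Theta_\kappa\big((I-\eta N)\tilde s\big). \tag{6}
$$
Since $\tilde s$ is independent of $\kappa$,
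$$
\mathrm{TV}(\hat f(s),p)\le\Pr(\|\tilde s\|_\infty>R)+\mathrm{TV}\big((I-\eta N)\tilde s,\tilde s\big). \tag{7}
$$
Taking $R$ large and then $\eta$ small makes this less than $\varepsilon$. ∎

We record one more property for the next proof. Call a diffeomorphism *$\xi$-deformable* if a smooth family of diffeomorphisms with supports in $\xi$ joins it to the identity.

**Lemma 4.** The map $\hat f$ constructed above is $\xi_\gamma$-deformable.

*Proof.* Take a point $s^0$ near which (6) holds. The family
$$
s\mapsto\alpha\hat f(s^0)+\frac{\hat f(s^0+\alpha(s-s^0))-\hat f(s^0)}{\alpha},\qquad 0<\alpha\le1,
$$
extends smoothly to $\alpha=0$. It joins $\hat f$ to an affine map with linear part $D(I-\eta N)D'$, where $D$ and $D'$ are positive diagonal matrices. Now move the translation and $\eta$ to $0$, and move $D$ and $D'$ to $I$. Invertibility is preserved because $N$ is nilpotent. Every map used has support in $\xi_\gamma$. ∎

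## D Proof of Theorem 3

Write $x_{<a}$ for the variables indexed by $I_1\cup\dots\cup I_{a-1}$, and $x_{\ge a}$ for the others. We use the same notation for the sources.

### D.1 Approximate Universality

**If part:** We show by induction on $r$ that the distributions generated by $\xi$-deformable maps are dense.

Let $t$ be a source in $I_1$ whose column is full. The first block is strongly connected, so it has a spanning tree directed towards the index of $t$. It therefore contains a tree support. If $r=1$, Theorem 2 and Lemma 4 apply. Their proofs include the case of a block of size one.

If $r>1$, approximate the target by a histogram and write it as $\sum_\kappa w_\kappa\,\mathrm{Unif}(Q_\kappa)\otimes p_\kappa$. Here the $Q_\kappa$ are the grid boxes for $x_{I_1}$, and each $p_\kappa$ is a density for $x_{\ge2}$. Let $\xi'$ be the support formed by the remaining blocks. By induction, each $p_\kappa$ is approximated by the distribution of $g_\kappa(s_{\ge2})$ for some $\xi'$-deformable $g_\kappa$.

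Construct $\hat f$ on the first block as in Appendix C. By joining deformations through the identity, we obtain a smooth family $(G_t)_{t\in\mathbb R}$ of $\xi'$-deformable maps with $G_t=g_\kappa$ for $t\in\zeta_\kappa^{-1}[-R,R]$. The map
$$
s\mapsto\big(\hat f(s_{I_1}),\,G_t(s_{\ge2})\big)
$$
is a diffeomorphism with support in $\xi$. By (6), its distribution is within the right side of (7) of the distribution of $(\Theta_\kappa(\tilde s),g_\kappa(s_{\ge2}))$. It therefore approximates the target.

This map is also $\xi$-deformable. First replace $G_t$ by $G_{\alpha t}$ and move $\alpha$ to $0$. Then deform $\hat f$ and $G_0$ separately.

**Only if part:** We use Finner's inequality [6], as is done for correlations in networks in [13]. It states that if events $E_i$ are determined by subsets of a family of independent variables, and each variable belongs to at most $d$ of these subsets, then
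$$
\Pr\Big(\bigcap_iE_i\Big)\le\prod_i\Pr(E_i)^{1/d}.
$$

Suppose that the condition fails for block $a$, and let $b$ be the dimension of $x_{\ge a}$. Since the diagonal is nonzero, $b\ge2$. Each source in $s_{\ge a}$ influences at most $b-1$ variables of $x_{\ge a}$. For sources in $I_a$ this is the assumption, and later sources miss the rows in $I_a$.

By Lemma 1, for every $\hat p\in\mathcal P(\xi)$, almost every conditional distribution $Q$ of $x_{\ge a}$ given $x_{<a}$ satisfies
$$
Q(\text{all }x_i>0)\le\prod_iQ(x_i>0)^{1/(b-1)}. \tag{8}
$$
Let $Q_0$ be uniform on $[0,1]^b\cup[-1,0]^b$. It violates (8), since $1/2>2^{-b/(b-1)}$. Hence there is $c>0$ such that $\mathrm{TV}(Q,Q_0)\ge c$ for every $Q$ satisfying (8).

Let $p$ be the product of a density for $x_{<a}$ and $Q_0$, and let $\hat p_{<a}$ be the marginal of $\hat p$. Integrating over $x_{<a}$ gives
$$
c\le\mathrm{TV}(\hat p,\ \hat p_{<a}\otimes Q_0)\le2\,\mathrm{TV}(\hat p,p).
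$$
Thus $p$ is not in the closure of $\mathcal P(\xi)$. ∎

### D.2 Exact Universality

**If part:** Consider a diagonal block with full row $i$ and full column $j$. The entry $(i,j)$ belongs to a perfect matching of the block. If $i=j$, take the diagonal. Otherwise, the arrow $j\to i$ lies on a directed cycle, and we take this cycle together with the diagonal entries outside it. The matching, row $i$ and column $j$ together form a permuted arrowhead.

Let $p$ be a positive Schwartz density. Each conditional density $p(x_{I_a}\mid x_{<a})$ satisfies the regularity assumptions of Proposition 3. Generate $x_{I_a}$ from $s_{I_a}$ and $x_{<a}$ by that proposition, or by the conditional quantile function if $|I_a|=1$. Doing so for $a=1,\dots,r$ gives a solution for $p$. Its support lies in $\xi$ because the blocks below the diagonal are full.

**Only if part:** Positive Schwartz densities are dense in total variation. By part (a), every diagonal block therefore has a full column.

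Suppose that block $a$ has no full row, so that $|I_a|\ge2$. Let $p$ be the product of the density of Lemma 2 on $x_{I_a}$ and standard Gaussian densities on the other variables. Suppose that $f$ is a solution with support in $\xi$. By Lemma 1, for almost every $s_{<a}$, the map $f_{I_a}(s_{<a},\cdot)$ is a solution for the density of Lemma 2. It has no full row, which is a contradiction.

Finally, suppose that $(i,j)\notin\xi$, where $i\in I_a$ and $j$ belongs to an earlier block. Let $z=x_{<a}\in\mathbb R^k$ be standard Gaussian, and put $z_0=0$. Given $z$, let $x_i$ have the distribution
$$
\sum_{l=0}^k\frac{e^{z_l}}{e^{z_0}+\dots+e^{z_k}}\,N(l,1),
$$
and let all other variables be independent standard Gaussians. The joint density is positive and Schwartz. Distinct values of $z$ give distinct conditional distributions of $x_i$.

Suppose that $f$ is a solution with support in $\xi$. By Lemma 1, the distribution of $f_i(s_{<a},s_{I_a})$ for fixed $s_{<a}$ is a version of this conditional distribution. Both versions are weakly continuous, so they agree everywhere. Changing $s_j$ changes $z$ but does not change $f_i$. This is a contradiction. ∎

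## E Proofs of Other Results

### E.1 Proof of Proposition 1

Let $p$ be the density of Lemma 2, and let $f$ be a solution. Choose the largest $a\ge0$ such that, after permuting rows and columns, $f_i$ depends only on $s_{[i]}$ for all $i\le a$.

For $b\le a$ and $i>b$, the source $s_b$ is a parent of $x_i$. Otherwise Lemma 1 would give $x_i\perp x_b\mid x_{[b-1]}$. By invertibility, $s_b$ is also a parent of $x_b$. Thus column $b$ has $n-b+1$ entries. If $a=n$, the total is $n(n+1)/2$, which is at least $3n-2$ for $n\ge4$.

Suppose that $a<n$. Each of the last $n-a$ rows has at least two entries in the last $n-a$ columns. Indeed, having none would contradict invertibility, and having exactly one would contradict the choice of $a$. In particular $n-a\ge2$, so each of the first $a$ columns has at least three entries. The full row is among the last $n-a$ rows. Therefore
$$
\|J_f\|_0\ge3a+(n-a)+2(n-a-1)=3n-2 .\qquad∎
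$$

### E.2 Proof of Proposition 2

Let $d=n-1$, and let $P$ be the marginal density of $x'$. It suffices to find smooth positive functions $w$ on $[0,2]$ and $u_i$ on $[-1,1]\times[0,2]$ such that
$$
P(x')=\int_0^2w(t)\prod_{i=1}^du_i(x_i,t)\,dt. \tag{9}
$$
Given (9), the two changes of variables in Appendix B.2 apply on compact intervals. We use the uniform distribution function in place of $\Phi$, and start all integrals at the left endpoints.

**Chebyshev expansion.** Write $P=\sum_{\nu\ge1}c_\nu\prod_iT_{\nu,i}(x_i)$, where the products of Chebyshev polynomials are ordered by total degree. The function $P(\cos\theta_1,\dots,\cos\theta_d)$ is smooth and periodic, so $c_\nu$ decays faster than every power of $\nu$. We have $|T_{\nu,i}|\le1$, and the derivatives of $T_{\nu,i}$ of each fixed order grow at most polynomially in $\nu$.

**The tail of the series.** For the sign vectors $e\in\{\pm1\}^d$ with $\prod_ie_i=1$, take disjointly supported translates $b_e\in C_c^\infty(0,1)$ of one nonzero nonnegative bump. Put $\beta_i=\sum_ee_ib_e$. Then $\int\prod_{i\in S}\beta_i=0$ for every nonempty proper subset $S\subset[d]$. Scale the bump so that $\int\prod_{i=1}^d\beta_i=1$.

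Let $\varepsilon=\min P/3$ and $U_\nu=[1/(\nu+1),1/\nu]$. Let $\beta_{\nu,i}$ be $\beta_i$ with its argument rescaled affinely to $U_\nu$. Choose real numbers $a_{\nu,1},\dots,a_{\nu,d}$ of equal absolute value with product $c_\nu/(\varepsilon|U_\nu|)$. For $t\in[0,1]$, put $w(t)=\varepsilon$ and
$$
u_i(x_i,t)=1+\sum_{\nu>N}a_{\nu,i}\,\beta_{\nu,i}(t)\,T_{\nu,i}(x_i).
$$
The numbers $a_{\nu,i}$ decay faster than every power of $\nu$, so this series converges uniformly with all derivatives. For large $N$ we have $u_i>0$, and $u_i=1$ near $t=1$. Expanding the product gives
$$
\int_0^1w\prod_iu_i\,dt=\varepsilon+\sum_{\nu>N}c_\nu\prod_iT_{\nu,i}.
$$

**The remaining polynomial.** The difference $H$ between $P$ and this integral is a polynomial. For large $N$ it is positive on $[-1,1]^d$, and hence on $[-r,r]^d$ for some $r>1$. Its Bernstein coefficients of degree $D$ on this larger cube approach its values on the corresponding grid uniformly as $D\to\infty$. For large $D$ we therefore have
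$$
H=\sum_{\alpha\in\{0,\dots,D\}^d}h_\alpha B_\alpha,\qquad B_\alpha=\prod_i(r+x_i)^{\alpha_i}(r-x_i)^{D-\alpha_i},\qquad h_\alpha>0 .
$$

The nonzero nonnegative combinations of the polynomials $(r+x)^l(r-x)^{D-l}$ form a convex set. It contains $1$, and its members are positive on $[-1,1]$. Extend each $u_i(\cdot,t)$ smoothly to $t\in[1,2]$ within this set, so that for every $\alpha$ we have $\prod_iu_i=B_\alpha$ on some open subinterval.

Extend $w$ smoothly and positively to $[1,2]$, with $\int_1^2w$ so small that each $B_\alpha$ has coefficient less than $h_\alpha$ in $\int_1^2w\prod_iu_i\,dt$. Finally, add a nonnegative smooth bump to $w$ on each of the subintervals to supply the missing coefficient. This gives (9). ∎

### E.3 Proof of Corollary 1

Equivalent solutions give each observed variable the same number of parents. Since $3n-2>2n$, some variable has at least three parents under $f$. Relabel the observed variables so that it is $x_1$. The solution of Theorem 1 has at most $3n-2$ connections and gives $x_1$ at most two parents, so it is not equivalent to $f$. If $\|J_f\|_0>3n-2$, every minimizer of Problem (1) has strictly fewer connections than $f$. ∎

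### E.4 Proof of Corollary 2

If $\xi_{\hat f}$ is contained in the path support, then two variables have at most two parents and the others have at most three. Hence $\hat f\not\sim f$, and
$$
\rho(f)-\rho(\hat f)\ge c:=2(\varphi(3)-\varphi(2))>0 .
$$
Let $p$ be the density of $f(s)$. Theorem 2 gives a sequence of such maps whose densities $\hat p$ satisfy $\mathbb E_p|\hat p/p-1|\to0$. For fixed $T$, it follows that $L_T(\hat f)-L_T(f)\to0$ in probability. Some member of the sequence therefore satisfies $L_T(\hat f)-L_T(f)<\lambda c$ with probability at least $1-\delta$. ∎
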